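# Curvature Determines the Minimax Regret of Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tabular reinforcement learning in which the agent maximizes its average reward plus a known concave utility of its state-action frequencies. The standard regret rate, $T^{-1/2}$, is considered optimal because it is optimal for linear utilities. We determine the minimax rate separately for every Lipschitz concave utility that is smooth in the Hellinger metric, up to factors polynomial in the problem parameters and $\log T$. In ergodic and finite horizon MDPs, the rate equals an explicit modulus of the utility, and one optimistic algorithm attains it for all utilities. Every exponent from $1/2$ to $1$ occurs. In particular, maximum entropy exploration has regret $\tilde O(1/T)$, which lowers its sample complexity from order $\varepsilon^{-2}$ to $\varepsilon^{-1}$. In communicating MDPs, the rate is the modulus plus $T^{-2/3}$, and the extra term can be necessary even when the model is known.

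## 1 Introduction

A scheduler that must treat its users fairly, an explorer that wants to cover its environment, and a learner that imitates an expert all maximize a concave function of their visit frequencies. These functions have very different shapes. A fairness index depends on a few averages and is flat in all other directions. A squared distance to the expert is equally curved everywhere. The entropy is most curved at the pairs that are visited least.

Existing guarantees do not distinguish these cases. Agarwal, Bai and Aggarwal (2022) propose UC-CURL for ergodic MDPs with hitting times at most $T_M$. They obtain regret $\tilde O(T^{-1/2})$ with zero constraint violations, and list fairness and entropy among the applications. They call the rate optimal on the basis of a lower bound for linear objectives, and they ask whether $T_M$ can be replaced by the diameter $D$. This leaves a basic question. For the utility that an agent actually has, what is the best rate, and does ergodicity affect it?

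We answer this question with one quantity. Let $d$ be the Hellinger distance, $J$ the midpoint Jensen gap of the utility, and $\mathcal K(P)$ the set of stationary occupancy measures. Define
$$\omega_P(u)=\max_{x,y\in\mathcal K(P)}\{u\,d(x,y)-J(x,y)\}.\tag{1}$$
The first term measures how much of the difference in value between two behaviors can be hidden by statistical noise of size $u$. The second measures what the agent gains by hedging between them. The minimax regret is $\sup_P\omega_P(T^{-1/2})$ in ergodic and finite horizon MDPs, and $\sup_P\omega_P(T^{-1/2})+T^{-2/3}$ in communicating MDPs.

The usual analysis cannot give these rates. It compares the optimistic model with the true one, and so pays for all the uncertainty of the chosen policy. We compare it with a second plausible model, which gives the optimal policy as much of the same optimism as the two policies share. Only the mass played in excess of the optimum is then charged, and curvature controls this excess. Without ergodicity, a stationary policy may also fail to realize its own occupancy measure. We then cut the plan into short runs and order them so that almost every run starts where the previous one ended.

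Our contributions are as follows. First, we prove matching upper and lower bounds for each utility (Theorem 5.7). Second, we obtain fast rates for entropy and squared distance with polynomial constants, assuming neither gaps nor an interior optimum. Third, we show that $D$ can replace $T_M$ down to the rate $T^{-2/3}$ and no further. Finally, we show that one linear constraint with zero violations forces the rate $T^{-1/2}$ for every utility in our class.

## 2 Related Works

**Concave Utility RL:** Hazan et al. (2019) introduce provably efficient maximum entropy exploration. For finite horizon MDPs, Tiapkin et al. (2023) obtain sample complexity of order $\varepsilon^{-2}$ for the visitation entropy, and order $\varepsilon^{-1}$ for a different objective, the trajectory entropy. Cheung (2019) obtains regret $\tilde O(T^{-1/2})$ for smooth utilities in communicating MDPs, and identifies the cost of alternating between recurrent classes. Recent works consider separable coverage objectives (Gu et al., 2026), linear function approximation (Lin et al., 2026), and weakly communicating constrained MDPs (Yu et al., 2026).

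**Fast Rates:** In bandits, Berthet and Perchet (2017) prove fast rates for strongly convex objectives with an interior optimum. Fontaine et al. (2019) interpolate between slow and fast rates under margin conditions. Zhao et al. (2025) combine optimism with curvature to obtain logarithmic cumulative regret for KL-regularized RL. That combination is the closest antecedent of Lemma 5.4. Their regularizer admits a Bellman equation, whereas a general utility does not. We know of no earlier characterization of the rate utility by utility.

**Techniques:** Equation (1) has the form of Lindenstrauss's (1963) duality between moduli of convexity and smoothness. Expressing minimax rates through a two-point modulus follows Donoho and Liu (1991). Lemma B.1 is a form of the known subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2021). Stitching short random walks together appears in Das Sarma et al. (2011).

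| Utility | Ergodic | Communicating |
|---|---|---|
| Earlier upper bounds (Agarwal et al., 2022; Cheung, 2019) | $T^{-1/2}$ | $T^{-1/2}$ |
| Smooth function of fewer than $S(A-1)$ averages; state entropy | $T^{-1/2}$ | $T^{-1/2}$ |
| Negative squared distance to a target occupancy | $T^{-2/3}$ | $T^{-2/3}$ |
| $-\sum_i x_i^p$, $p>1$ | $T^{-p/(2p-1)}$ | $T^{-\min\{2/3,\ p/(2p-1)\}}$ |
| State-action entropy | $T^{-1}$ | $T^{-2/3}$ |

*Table 1: Rows after the first are minimax rates over kernels and rewards, up to logarithms, for $A\ge3$ and $T_M,D\ge S$ (Appendix F). Their ergodic upper bounds also hold for finite horizon MDPs.*

## 3 Problem Formulation

The MDP has $S\ge2$ states and $A\ge2$ actions. We index state-action pairs by $i$, write $s(i)$ for the state of $i$, and let $\mathcal X$ be the simplex over pairs. Playing $i$ gives a next state drawn from $P_i$ and a reward in $[-4L,4L]$ with mean $r_i$, independently of the past. Both $P$ and $r$ are unknown.

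For $x\in\mathcal X$, let $\bar x$ be its state marginal. A *policy of $x$* is any $\pi$ with $x(s,a)=\bar x(s)\pi(a|s)$. For a kernel $Q$, let
$$\mathcal K(Q)=\Big\{x\in\mathcal X:\ \bar x=\sum_i x_iQ_i\Big\}.$$
The agent knows a concave utility $f:\mathcal X\to\mathbb R$ and the horizon $T\ge2$. Let $\hat x$ be the empirical frequency of the pairs over the $T$ steps. The objective, its optimum and the regret are
$$\Phi(x)=f(x)+r\cdot x,\qquad V=\Phi(x^*)=\max_{\mathcal K(P)}\Phi,\qquad R(T)=V-\mathbb E\,\Phi(\hat x).$$
This is the expectation of the regret used by Agarwal et al. (2022). The expectation is needed because $\Phi(\hat x)$ can fluctuate by $T^{-1/2}$ under every policy.

**Assumption 3.1.** One of the following setups holds.

- **(E) Ergodic.** Under every stationary policy, all expected hitting and return times are at most $T_M$.
- **(F) Finite horizon.** The states form $H$ known layers. Each layer leads to the next, and the last leads to a known state of the first. Kernels with this structure are called admissible.
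- **(C) Communicating.** The diameter is at most $D$.

In (E) and (C) every kernel is admissible, and the agent knows neither $T_M$ nor $D$. We set $\kappa=1$ in (E) and (F), and $\kappa=2/3$ in (C). The quantities in (1) are
$$d(x,y)=\|\sqrt x-\sqrt y\|_2,\qquad J(x,y)=f\Big(\frac{x+y}2\Big)-\frac{f(x)+f(y)}2 .$$

**Assumption 3.2.** For some $L,\beta\ge1$, the utility is $L$-Lipschitz in $\ell_1$, and $J\le\beta d^2$ on $\mathcal X\times\mathcal X$.

*Remark 3.3.* Every utility with bounded Hessian qualifies. So does $-\sum_i(x_i+1/T)\log(x_i+1/T)$, with $L=O(\log T)$ and $\beta=O(1)$. It differs from the entropy by $O(SA\log T/T)$, so our upper bounds apply to the entropy itself.

We write $X\lesssim Y$ when $X\le CY$, where $C$ is bounded by a fixed polynomial in $S,A,L,\beta,\log T$ and the parameter of the setup ($T_M$, $H$ or $D$). We write $\asymp$ when both directions hold. The letter $c$ denotes positive absolute constants. Both $C$ and $c$ may change between lines.

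## 4 Algorithm

The agent proceeds in epochs. Let $N_i,\hat P_i,\hat r_i$ be the counts and estimates at the start of an epoch, with arbitrary admissible estimates when $N_i=0$. Put $\Lambda=8S\log(SAT)$. The agent computes a solution $(\tilde x,\tilde P,\tilde r)$ of
$$\max\ f(x)+q\cdot x\quad\text{s.t.}\quad x\in\mathcal K(Q),\qquad \max\Big\{d(Q_i,\hat P_i),\frac{|q_i-\hat r_i|}{4L}\Big\}\le\sqrt{\frac{\Lambda}{1\vee N_i}}\ \ \forall i,\tag{2}$$
over admissible $Q$ and $q\in[-4L,4L]^{SA}$. It then takes a policy $\pi$ of $\tilde x$.

This is the program of UC-CURL with Hellinger balls and no cost constraint. Each $q_i$ can be set to its largest allowed value. The program is then convex in the variables $x_iQ_i(s')$, because $d^2$ is jointly convex and homogeneous.

**Algorithm 1 (setups E and F).** In each epoch, solve (2). Follow $\pi$ until some pair $i$ has been played $1\vee N_i$ times in the epoch.

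For (C) we use the following result of Tarbouriech et al. (2021). Given required sample counts with total $B$, their algorithm GOSPRL collects them in any unknown communicating MDP within $\tilde O(BD+D^{3/2}S^2A)$ steps, with probability at least $1-\eta$. It does not need $D$, and the dependence on $1/\eta$ is polylogarithmic. We take $\eta=1/T$.

**Algorithm 2 (setup C).** Let $\tau=\lceil T^{1/3}\rceil$ and $n_0=\lceil c_1\tau SA\Lambda\rceil$, for a large absolute constant $c_1$.

1. Collect $n_0$ samples of every pair. For each target state, compute a policy minimizing its expected hitting time under the resulting $\hat P$. A *trip* follows such a policy until it reaches its target.
2. Start an epoch, with $T'$ steps left. If $T'<2\tau$, play arbitrarily until the end. Otherwise solve (2) and set
$$K=\Big\lfloor\tau^{-1}\min\big\{T'/2,\ \min_iN_i/\tilde x_i\big\}\Big\rfloor\ge1 .$$
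3. Draw $K$ independent states, called *tickets*, from the state marginal of $\tilde x$.
4. If the current state has no unused ticket, make a trip to a state that has one. Use one ticket of the current state and follow $\pi$ for $\tau$ steps. We call this a *run*.
5. Repeat Step 4 until no ticket remains, and return to Step 2.

Neither algorithm uses $\omega_P$ or $\beta$.

## 5 Regret Analysis

The regret comes from optimistic planning and from imperfect execution of the plan. We first remove the first-order noise, so that both can be measured by one nonnegative function.

**Lemma 5.1.** There is a function $h$ on states, with $\|h\|_\infty\lesssim1$, such that
$$G(x):=V-\Phi(x)+\sum_ix_i\big(h(s(i))-P_ih\big)$$
is nonnegative on $\mathcal X$. It equals $V-\Phi$ on $\mathcal K(P)$, and $|R(T)-\mathbb EG(\hat x)|\lesssim1/T$ for every algorithm. Further, let $B\ge0$ be any function on $\mathcal X$ such that $B+f$ is affine with slopes $\lesssim1$ in absolute value, for example $B=G$. Then
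$$B(y)\le2B(x)+C\,d(x,y)^2\qquad(x,y\in\mathcal X).\tag{3}$$

*Proof Sketch.* We take the optimal bias of the linearized problem, and obtain (3) by reflecting $y$ through $x$. See Appendix A. ∎

The next lemma, also proved in Appendix A, compares different noise levels.

**Lemma 5.2.** For $a\ge1$, we have $\omega_P(au)\le9a^2\omega_P(u)$. For $0\le u\le1$, we have $u^2/(4\beta)\le\omega_P(u)\le\sqrt2u$.

We also need to move occupancy measures between kernels. Let $m=\lceil2T_M\rceil$ in (E) and $m=2H$ in (F). Call $Q$ *mixing* if, for every stationary $\pi$, any two rows of $m^{-1}\sum_{k=0}^{m-1}Q_\pi^k$ are within total variation $3/4$. Appendix B shows that $P$ is mixing in these two setups.

**Lemma 5.3.** Let $x\in\mathcal K(Q)$ have policy $\pi$. Let $Q'$ be a kernel, assumed mixing in (E) and (F), and suppose that $T^{-1}+\sum_ix_id(Q_i,Q_i')^2\le\epsilon\lesssim1$. Then there is $x'=y+v\in\mathcal X$, with $y,v\ge0$, such that
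$$\bar x'=\sum_iy_iQ'_i+\sum_iv_iP_i,\qquad d(x,x')^2+\|v\|_1\lesssim\epsilon^\kappa .$$
In (E) and (F), $v=0$ and $x'$ is the unique stationary occupancy measure of $\pi$ under $Q'$.

*Proof Sketch.* Running $Q'$ for $n$ steps changes the occupancy by $n\epsilon$ in squared distance, and leaves a flow imbalance of $\sqrt{\epsilon/n}$. Mixing removes the imbalance after logarithmically many windows. Otherwise we pay for it by travel and balance the two costs. See Appendix B. ∎

Let $\mathcal E$ be the event that $(P,r)$ satisfies the confidence bounds in (2) at all times. For a given epoch, put
$$b_i=2\min\Big\{1,\sqrt{\Lambda/(1\vee N_i)}\Big\},\qquad I=\frac1T+\sum_i\tilde x_ib_i^2,\qquad w=\omega_P(T^{-1/2}).$$
The usual analysis bounds the loss of the plan by $\sqrt I$. Our key lemma replaces this bound.

**Lemma 5.4.** We have $\mathbb P(\mathcal E)\ge1-2/T^2$. On $\mathcal E$, every epoch satisfies $G(\tilde x)\lesssim wTI+I^\kappa$.

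*Proof Sketch.* We move row $i$ of the true model a fraction $\min\{1,\tilde x_i/x_i^*\}$ of the way to the optimistic row. Comparison with this model gives $G(\tilde x)\lesssim\sqrt I\,d(\tilde x,x^*)+I^\kappa$, and (1) absorbs the distance. See Appendix C. ∎

Appendix D bounds the cost of execution and sums over the epochs, which gives the following theorem.

**Theorem 5.5.** In (E) and (F), Algorithm 1 satisfies
$$R(T)\lesssim\omega_P(T^{-1/2}).$$
The same bound holds for the expected suboptimality of the stationary policy in use at a uniformly random step. In (C), Algorithm 2 satisfies
$$R(T)\lesssim\omega_P(T^{-1/2})+T^{-2/3}.$$

For the entropy, $w\lesssim1/T$. In (F), the sum of the entropies of the $H$ layers is $H$ times the entropy of $x$, minus $H\log H$. Thus $\tilde O(\mathrm{poly}(S,A,H)/\varepsilon)$ steps yield a Markov policy whose visitation entropy is $\varepsilon$-optimal in expectation.

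### 5.1 Lower Bounds

**Theorem 5.6.** Fix $f$.

(a) For every $P$ in any of the setups, there are two reward distributions such that the regrets $R^\pm$ of any algorithm, even one that knows $P$, satisfy
$$\omega_P(T^{-1/2})\lesssim\max\{R^+,R^-,T^{-\kappa}\}.$$

(b) In (E), the same holds for two instances that share a known deterministic reward and whose kernels have hitting times at most $4T_M$.

(c) Suppose that $f$ is not affine on the edge of $\mathcal X$ joining the pairs $(1,1)$ and $(2,1)$. There is $c_f>0$ such that, for all large $T$, some instance of diameter at most $S$ forces $R(T)\ge c_fT^{-2/3}$, even if $P$ and $r$ are known.

The proof is in Appendix E. Part (b) covers the known-reward formulation of Agarwal et al. (2022).

For a fixed $f$ and a fixed setup, let $\mathfrak R(T)$ be the infimum over algorithms of the largest regret over kernels, rewards and initial states. Let $\Omega=\sup_P\omega_P$ over the kernels of that setup.

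**Theorem 5.7.** For every concave utility satisfying Assumption 3.2,
$$\max\{\mathfrak R(T),1/T\}\asymp\Omega(T^{-1/2})\qquad\text{in (E) and (F).}$$
For $D\ge S$ and large $T$, with a lower constant that may also depend on $f$,
$$\mathfrak R(T)\asymp\Omega(T^{-1/2})+T^{-2/3}\qquad\text{in (C).}$$

*Proof.* Combine Theorems 5.5 and 5.6 with Lemma 5.2. The only remaining case is (C) with $f$ affine on the edge in part (c). Let those two pairs be self-loops, and let all other pairs jump uniformly. This kernel has diameter at most $S$ and $\omega_P(u)=\sqrt2u$. Part (a) then gives $T^{-1/2}\lesssim\mathfrak R(T)$ for large $T$. ∎

### 5.2 The Effect of Constraints

**Proposition 5.8.** For every $f$ and all large $T$, there is a known ergodic instance with one linear constraint of Slater gap $1/S$, on which regret plus expected violation is at least $c/\sqrt{ST}$ for every algorithm.

*Proof.* Let all rows of $P$ be uniform, and let $x^*$ always play action 1. Take a supergradient $\theta$ of $f$ at $x^*$ with $\|\theta\|_\infty\le L$, and set $r(s,a)=-\theta(s,a)-\mathbf 1\{a\ne1\}$. Then $\Phi(x^*)-\Phi(\hat x)\ge o$, where $o$ is the frequency of the other actions.

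Impose $x(1,1)\le1/S$, which $x^*$ satisfies. If $n$ is the number of visits to state 1, then
$$o+(\hat x(1,1)-1/S)_+\ge(n/T-1/S)_+ .$$
Apart from the first step, $n$ is binomial under every algorithm. The central limit theorem finishes the proof. ∎

Hence the rate $T^{-1/2}$ with zero violations is optimal for each utility separately. The example also shows that smoothness cannot be dropped from Theorem 5.5. Subtracting $(x(1,1)-1/S)_+$ from $f$ can only decrease $\omega_P$, yet it forces regret of order $T^{-1/2}$.

## 6 Conclusion

The minimax regret for a smooth concave utility is determined by its curvature in the Hellinger metric, and optimism adapts to this curvature without tuning. Removing ergodicity limits the rate to $T^{-2/3}$, and a hard constraint limits it to $T^{-1/2}$. We have not optimized the polynomial factors. Our lower bounds choose a linear reward of size $O(L)$, so a particular utility with $r=0$ may be easier. Sharp dependence on $S$, $A$ and $D$, and a characterization for utilities with kinks, remain open.

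## A Proofs of Lemmas 5.1 and 5.2

Throughout the appendices we use the following facts. We have $d^2\le\|x-y\|_1\le2d$. The function $d^2$ is jointly convex and does not increase under marginalization. Also,
$$y_i\le2x_i+2(\sqrt{x_i}-\sqrt{y_i})^2.\tag{4}$$

*Proof of Lemma 5.1.* Extend $f$ to $\mathbb R^{SA}$ as $\sup_{y\in\mathcal X}\{f(y)-L\|x-y\|_1\}$. The extension is concave, and its supergradients have sup norm at most $L$. By optimality, $\Phi$ has a supergradient $\theta$ at $x^*$, with $\|\theta\|_\infty\le5L$, such that $x^*$ maximizes $\theta\cdot x$ on $\mathcal K(P)$.

Thus $\theta\cdot x^*$ is the optimal gain for the reward $\theta$. The optimality equation (Puterman, 1994) gives $h$ with
$$\theta_i-\theta\cdot x^*\le h(s(i))-P_ih\quad\text{for all }i.$$
The span of $h$ is at most the diameter times the span of $\theta$ in (E) and (C) (Jaksch et al., 2010). It is $O(LH)$ in (F), by backward induction. Since $\Phi(x)\le V+\theta\cdot(x-x^*)$, we get $G\ge0$. The sum in the definition of $G$ vanishes on $\mathcal K(P)$. At $\hat x$, its expectation telescopes to $\mathbb E[h(s_1)-h(s_{T+1})]/T$. Note also that $G$ is convex and Lipschitz, and $G(x^*)=0$, so $G\lesssim1$.

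To prove (3), first suppose that $y\le2x$. Then $y'=2x-y$ lies in $\mathcal X$, and
$$B(y)\le B(y)+B(y')=2B(x)+2J(y,y').$$
Moreover, $d(y,y')^2\le2\sum_i(y_i-x_i)^2/x_i\le12\,d(x,y)^2$. Assumption 3.2 gives (3).

For general $y$, let $e=\sum_i(y_i-2x_i)_+$, which is at most $2d(x,y)^2$ by (4). Put
$$y''=\min(y,2x)+\frac e{1+e}\big(2x-\min(y,2x)\big).$$
Then $y''\in\mathcal X$, $y''\le2x$ and $\|y-y''\|_1\le2e$. Hence $d(x,y'')^2\le10\,d(x,y)^2$. Apply the first case to $y''$ and use the Lipschitz continuity of $B$. ∎

*Proof of Lemma 5.2.* Given $x,y\in\mathcal K(P)$ and an integer $n\ge1$, let $p^k=x+k(y-x)/(2n)$. Summation by parts gives
$$J(x,y)=\sum_{k=1}^{2n-1}\min\{k,2n-k\}\,J(p^{k-1},p^{k+1}).$$
The weights sum to $n^2$, so some $k$ has $J(p^{k-1},p^{k+1})\le J(x,y)/n^2$. In every coordinate,
$$\Big|\sqrt{p_i^{k+1}}-\sqrt{p_i^{k-1}}\Big|\ge\frac{|x_i-y_i|/n}{2(\sqrt{x_i}+\sqrt{y_i})}=\frac{|\sqrt{x_i}-\sqrt{y_i}|}{2n}.$$
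Therefore $\omega_P(u)\ge n^{-2}\omega_P(nu/2)$. Take $n=\lceil2a\rceil\le3a$.

The upper bound follows from $d\le\sqrt2$. For the lower bound, the policies that always play action 1 and always play action 2 have stationary occupancy measures at distance $\sqrt2$. So some pair in $\mathcal K(P)$ has $d=u/(2\beta)$, and $J\le\beta d^2$ gives the claim. ∎

## B Proof of Lemma 5.3

We first identify the mixing kernels. In (E), couple the chain started at $s$, from the time it hits $s'$, with the chain started at $s'$. The two averaged rows then differ by at most $T_M/m\le1/2$ in total variation. Changing each row of $P$ by at most $1/(8m)$ changes each averaged row by at most $1/8$. So in (E), every $Q$ with $\max_id(Q_i,P_i)\le1/(8m)$ is mixing. In (F), every window of length $2H$ contains a complete fresh episode, so every admissible kernel is mixing.

**Lemma B.1.** Let $x\in\mathcal K(Q)$ have policy $\pi$, and let $\sum_ix_id(Q_i,Q_i')^2\le\epsilon$. Let $x^{(k)}$ be the law of the pair after $k$ transitions under $\pi$ and $Q'$, starting from $x$. Then $d(x^{(k)},x)^2\le ck\epsilon$.

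*Proof.* Run the stationary chain of $\pi$ under $Q$. Let $W_k$ be the product of the factors $\sqrt{Q_i'(s')/Q_i(s')}$ over its first $k$ transitions. Write the next factor as $1+a$. Given the past and the current pair $i$,
$$\mathbb Ea=-\tfrac12d(Q_i,Q_i')^2,\qquad\mathbb Ea^2\le d(Q_i,Q_i')^2.$$
Let $\psi(z)=2z^2/(1+z^2)\le z$ for $z\ge0$. The functions $\psi$, $z\psi'$ and $z^2\psi''$ are bounded. Hence
$$\psi(z(1+a))\ge\psi(z)+z\psi'(z)a-ca^2\qquad(a\ge-1),$$
by Taylor's theorem for $|a|\le1/2$ and by boundedness otherwise. Stationarity now gives $\mathbb EW_k\ge\mathbb E\psi(W_k)\ge1-ck\epsilon$. The squared Hellinger distance between the two path laws is $2-2\mathbb EW_k$. Marginalizing proves the claim. ∎

*Setups (E) and (F).* The matrix $M=m^{-1}\sum_{k=0}^{m-1}(Q'_\pi)^k$ contracts total variation by the factor $3/4$. So the stationary measure $x'$ is unique, and $\|\bar xM^j-\bar x'\|_1\le1/T$ for some $j=O(\log T)$. The vector $\bar xM^j$ is a mixture of the $\bar x^{(k)}$ with $k\le mj$. All these measures have policy $\pi$, so Lemma B.1 gives $d(x,x')^2\le cmj\epsilon+2/T\lesssim\epsilon$.

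*Setup (C).* Let $n=\lceil\epsilon^{-1/3}\rceil$ and $y^0=n^{-1}\sum_{k=0}^{n-1}x^{(k)}$. Then $d(x,y^0)^2\le cn\epsilon$. The inflow of $y^0$ minus its outflow is
$$e=\sum_iy_i^0Q_i'-\bar y^0=\frac{\bar x^{(n)}-\bar x}n,\qquad\|e\|_1\le c\sqrt{\epsilon/n}.$$
Write $e=\sum_{s,s'}a_{ss'}(\mathbf 1_s-\mathbf 1_{s'})$, with $a\ge0$ and $\sum a_{ss'}\le\|e\|_1$. Under $P$, the expected pair counts of a fastest journey from $s$ to $s'$ have mass at most $D$. Their inflow minus outflow is $\mathbf 1_{s'}-\mathbf 1_s$.

Let $v^0$ be the sum of these counts with weights $a_{ss'}$. Then $y^0+v^0$ is balanced and $\|v^0\|_1\le D\|e\|_1$. Divide $y^0$ and $v^0$ by $1+\|v^0\|_1$ to obtain $y$ and $v$. The total error is $\lesssim n\epsilon+\sqrt{\epsilon/n}\lesssim\epsilon^{2/3}$. ∎

## C Proof of Lemma 5.4

For $n$ samples of a pair, the method of types and the inequality $d^2\le\mathrm{KL}$ give
$$\mathbb P\big(n\,d(\hat P_i,P_i)^2>\Lambda\big)\le(n+1)^Se^{-\Lambda}.$$
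Hoeffding's inequality bounds the failure probability for the reward by $2e^{-\Lambda/2}$. A union bound over $i$ and $n\le T$ proves the first claim. On $\mathcal E$, we have $d(\tilde P_i,P_i)\le b_i$ and $|\tilde r_i-r_i|\le4Lb_i$.

For $\sigma\in[0,1]^{SA}$, define $P_i^\sigma=P_i+\sigma_i(\tilde P_i-P_i)$, and define $r^\sigma$ in the same way. By convexity, these models satisfy the confidence bounds in (2). Put
$$\xi_i=\tilde r_i-r_i+(\tilde P_i-P_i)h,\qquad|\xi_i|\lesssim b_i .$$
For $x\in\mathcal K(P^\sigma)$, the definition of $G$ gives
$$f(x)+r^\sigma\cdot x=V-G(x)+\sum_ix_i\sigma_i\xi_i.\tag{5}$$

Choose $\sigma_i=\min\{1,\tilde x_i/x_i^*\}$, with $\sigma_i=0$ if $x_i^*=0$. In (E), call $i$ exceptional if $b_i>1/(8m)$, and set $\sigma_i=0$ for those pairs as well. Then $P^\sigma$ is mixing in (E) and (F). Also,
$$\sum_ix_i^*d(P_i,P_i^\sigma)^2\le\sum_ix_i^*\sigma_ib_i^2\le I-1/T.\tag{6}$$
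Apply Lemma 5.3 to $(x^*,P,P^\sigma)$ with $\epsilon=I$. The resulting $x'=y+v$ belongs to $\mathcal K(P^{\sigma'})$, where $\sigma_i'=\sigma_iy_i/x_i'$ and $0/0=0$. It is therefore feasible for (2). Comparing it with $\tilde x$ through (5) gives
$$G(\tilde x)\le G(x')+\sum_i\sigma_iv_i\xi_i+\sum_i\sigma_i(x_i^*-x_i')\xi_i+\sum_i(\tilde x_i-\sigma_ix_i^*)\xi_i .$$

The first two terms are $\lesssim I^\kappa$, by (3) and Lemma 5.3.

For the third, put $\delta=\sqrt{x'}-\sqrt{x^*}$, so that $|x_i^*-x_i'|\le2\sqrt{x_i^*}|\delta_i|+\delta_i^2$. By Cauchy–Schwarz and (6), the term is $\lesssim\sqrt I\|\delta\|_2+\|\delta\|_2^2\lesssim I^\kappa$.

In the fourth, the exceptional pairs contribute $\lesssim I$, since $b_i\le8mb_i^2$ for them. For all other pairs,
$$\tilde x_i-\sigma_ix_i^*=(\tilde x_i-x_i^*)_+\le2\sqrt{\tilde x_i}\,\big|\sqrt{\tilde x_i}-\sqrt{x_i^*}\big|.$$
Cauchy–Schwarz now yields $G(\tilde x)\lesssim\sqrt I\,d(\tilde x,x^*)+I^\kappa$.

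Next, apply Lemma 5.3 to $(\tilde x,\tilde P,P)$. It gives $x''\in\mathcal K(P)$ with $d(\tilde x,x'')^2\lesssim I^\kappa$. For some $C_1$ with $1\le C_1\lesssim1$, the triangle inequality and (1) give
$$G(\tilde x)\le C_1\sqrt I\,d(x'',x^*)+CI^\kappa\le\tfrac12J(x'',x^*)+\tfrac12\omega_P(2C_1\sqrt I)+CI^\kappa.$$
Since $G\ge0$ and $G(x^*)=0$, we have $J(x'',x^*)\le G(x'')/2$. By (3), this is at most $G(\tilde x)+CI^\kappa$. Rearranging gives $G(\tilde x)\le\omega_P(2C_1\sqrt I)+CI^\kappa$. Finally, $TI\ge1$, so Lemma 5.2 gives $\omega_P(2C_1\sqrt I)\le36C_1^2\,wTI$. ∎

## D Objective Regret Bound

By Lemma 5.1, it suffices to bound $\mathbb EG(\hat x)$. Events of probability $O(1/T)$ can be discarded, because $G\lesssim1$ and $1/T\lesssim w$.

### D.1 Ergodic and finite horizon MDPs

Let $T_e$ be the length of epoch $e$ and $\hat x_e$ its empirical frequency. Let $x_e$ be the true stationary occupancy measure of its policy. Put $Y_e=T_e\,d(\hat x_e,x_e)^2$, with $Y_e=0$ if the epoch never starts.

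**Fluctuations.** We claim that $\mathbb EY_e\lesssim1$. Condition on the start of the epoch, and continue its policy for $T$ steps. Let $(i_t)$ be the resulting chain on pairs and $\Pi$ its kernel. Fix a pair $i$, with stationary mass $p$, and let $\nu_n$ count its visits in $n$ steps.

A fixed state is hit in expected time $\lesssim1$. Hence the Poisson equation $g=\mathbf 1_i-p+\Pi g$ has a solution with $\|g\|_\infty\lesssim1$. The martingale $Z_n=\sum_{t\le n}(g(i_{t+1})-\Pi g(i_t))$ satisfies $|\nu_n-np-Z_n|\le2\|g\|_\infty$. Also, $g^2-(\Pi g)^2\le2\|g\|_\infty(\mathbf 1_i+p)$. Therefore
$$\mathbb EZ_n^2=\sum_{t\le n}\mathbb E\big[g^2(i_{t+1})-(\Pi g)^2(i_t)\big]\le\|g\|_\infty^2+2\|g\|_\infty(\mathbb E\nu_n+np)\lesssim1+np .$$
Doob's inequality gives $\mathbb E\max_{n\le2^{j+1}}(\nu_n-np)^2\lesssim1+2^jp$. On the block $2^j\le n<2^{j+1}$, use
$$(\sqrt{\nu_n}-\sqrt{np})^2\le\min\big\{|\nu_n-np|,\ (\nu_n-np)^2/(np)\big\},$$
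taking the first bound if $2^jp<1$ and the second otherwise. The expected maximum over the block is $\lesssim1$. Summing over blocks and pairs proves the claim.

**Uncertainty.** Work on $\mathcal E$. The stopping rule gives $T_e\sum_i\hat x_{e,i}b_i^2\le4SA\Lambda$. By (4), $T_e\sum_ix_{e,i}b_i^2\lesssim1+Y_e$. We also have
$$I\lesssim1/T+\sum_ix_{e,i}b_i^2 .$$
In (E), this holds because every state has stationary mass at least $1/T_M$, so that $\tilde x_i\le T_Mx_{e,i}$. In (F), apply Lemma 5.3 to $(x_e,P,\tilde P)$ with the policy of the epoch. It returns $\tilde x$, and (4) gives the bound. Hence $T_eI\lesssim1+Y_e$.

**Summation.** Lemma 5.3 applied to $(\tilde x,\tilde P,P)$ gives $d(\tilde x,x_e)^2\lesssim I$. By (3) and Lemma 5.4,
$$T_eG(x_e)\lesssim wT\,T_eI\lesssim wT(1+Y_e),\qquad T_eG(\hat x_e)\lesssim T_eG(x_e)+Y_e .$$
There are at most $O(SA\log T)$ epochs, deterministically. By convexity, $G(\hat x)\le\sum_eT_eG(\hat x_e)/T$, so $\mathbb EG(\hat x)\lesssim w$. Since $G(x_e)=V-\Phi(x_e)$, the first inequality also proves the statement about policies. ∎

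### D.2 Communicating MDPs

We may assume that $T\ge(8D)^6$, since otherwise $1\lesssim T^{-2/3}$. We work on $\mathcal E$ and on the event that the initial collection takes $\lesssim T^{1/3}$ steps.

**Length of a trip.** After the collection, $\|\hat P_i-P_i\|_1\le2T^{-1/6}\le1/(4D)$. Let $g\le D$ be the optimal hitting time of a target under $P$, attained by a policy $\pi'$. Off the target,
$$g=1+P_{\pi'}g\ge\tfrac12+\hat P_{\pi'}g .$$
So the optimal hitting time under $\hat P$ is at most $2D$. The same argument with the kernels exchanged shows that the trip policy has true hitting time at most $4D$. By Markov's inequality on successive blocks, all trips take at most $cD\log T$ steps, with probability $1-O(1/T)$.

**Statistics of the runs.** At the start of an epoch, attach to each ticket an independent $\tau$-step trajectory of $\pi$ under $P$, started at the ticket's state. The algorithm selects tickets without looking at unused trajectories, so replaying them produces the correct law. The $K$ trajectories are i.i.d., and their totals do not depend on the order of use.

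Let $\hat y$ be their empirical pair frequency. Let $\alpha$ and $\alpha'$ be the empirical laws of their first and last states. The choice of $K$ gives
$$K\tau I\le1+\sum_iN_ib_i^2\le5SA\Lambda.\tag{7}$$
By Bernstein's inequality, a sum $X$ of independent $[0,1]$ variables satisfies $(\sqrt X-\sqrt{\mathbb EX})^2\le c\log(2/\eta)$ with probability $1-\eta$. Apply this to every coordinate of $K\hat y$, $K\alpha$ and $K\alpha'$. Lemma B.1 bounds $d(\mathbb E\hat y,\tilde x)^2$ and $d(\mathbb E\alpha,\mathbb E\alpha')^2$ by $c\tau I$. Thus, with probability $1-O(1/T)$, every epoch satisfies
$$K\,d(\hat y,\tilde x)^2+K\,d(\alpha,\alpha')^2\le cSA\Lambda.\tag{8}$$

**Number of trips.** Order the states by the time at which their last ticket is used, putting states without tickets first. Every trip goes from an earlier state to a later one.

Fix an initial segment $U$ of this order, and regard each run or trip as one move. No trip enters $U$ from outside. The net number of entries made by runs is $K(\alpha'(U)-\alpha(U))$. Total exits exceed total entries by at most one. So at most $1+K\|\alpha-\alpha'\|_1$ trips leave $U$. Every trip leaves some initial segment. By (8), the number of trips in the epoch is at most
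$$S(1+K\|\alpha-\alpha'\|_1)\lesssim\sqrt K\le T^{1/3}.$$

**Number of epochs.** If the minimum defining $K$ is $T'/2$, then $K\tau\ge T'/4$. This happens $O(\log T)$ times. Otherwise some pair has $K\tau\tilde x_i\ge N_i/2$. Since $N_i\ge n_0$ and $c_1$ is large, (8) gives
$$\sqrt{K\tau\hat y_i}\ge\sqrt{N_i/2}-\sqrt{c\tau SA\Lambda}\ge\sqrt{N_i}/2 .$$
A completed epoch of this kind multiplies $N_i$ by at least $5/4$. So there are $O(SA\log T)$ epochs.

**Summation.** If the horizon interrupts an epoch, its trips have used at least $T'/2$ steps, so $T'\lesssim T^{1/3}$. Hence all but $\lesssim T^{1/3}$ steps belong to runs of completed epochs. For such an epoch, (3), Lemma 5.4, (7) and (8) give
$$K\tau\,G(\hat y)\lesssim K\tau(wTI+I^{2/3})+\tau\lesssim wT+(K\tau)^{1/3}+\tau\lesssim wT+T^{1/3}.$$
Convexity and boundedness of $G$ yield $G(\hat x)\lesssim w+T^{-2/3}$. ∎

## E Proof of Theorem 5.6

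### E.1 Parts (a) and (b)

Let $\gamma_0=1$ for (a) and $\gamma_0=1/(2T_M)$ for (b). Put $u=\gamma_0/(16\sqrt{SAT})$. Let $x,y$ attain $\omega_P(u)$, and write $d=d(x,y)$ and $J=J(x,y)$. Then $J\le ud$, and $w\lesssim ud$ by Lemma 5.2. It suffices to prove that $ud\lesssim\max\{R^+,R^-,T^{-\kappa}\}$ for $T$ above an absolute constant.

Let $z=(x+y)/2$. After possibly exchanging $x$ and $y$, some pair $i$ has $\sqrt{x_i}-\sqrt{y_i}\ge d/\sqrt{SA}$. Thus
$$x_i-z_i=z_i-y_i\ge\tfrac12d\sqrt{z_i/(SA)}.\tag{9}$$
If $Tz_i<4$, then $d\lesssim T^{-1/2}$ and we are done. Otherwise put $\Delta=(Tz_i)^{-1/2}\le1/2$. Take a supergradient $\theta$ of $f$ at $z$ with $\|\theta\|_\infty\le L$, and define
$$B(x')=f(z)+\theta\cdot(x'-z)-f(x')\ge0 .$$
Note that $B(x)+B(y)=2J$.

**Instances for (a).** Keep $P^\pm=P$. Use rewards in $\{-4L,4L\}$, independent of the next state, with mean vectors $-\theta\pm\Delta\mathbf 1_i$. Set $\gamma=1$, $x^+=x$ and $x^-=y$.

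**Instances for (b).** Let $P_j^0=(P_j+\mathbf 1_{s(j)})/2$ for every pair $j$. Obtain $P^\pm$ from $P^0$ by replacing row $i$ with
$$P_i^\pm=\tfrac{1\mp\Delta}2P_i+\tfrac{1\pm\Delta}2\mathbf 1_{s(i)} .$$
Both instances have the reward $r_j=-\theta_j+\mathbf 1\{s(j)=s(i)\}-P_j^0(s(i))$.

Each row uses the corresponding row of $P$ with probability at least $1/4$, and these moves follow a stationary policy of $P$. So hitting times are at most $4T_M$. Set $\gamma=(1-P_i(s(i)))/2$. Every policy leaves $s(i)$ in expected time at most $T_M$, so $\gamma\ge\gamma_0$.

Dividing coordinate $i$ by $1\mp\Delta$ and normalizing maps $\mathcal K(P)$ into $\mathcal K(P^\pm)$. Let $x^+$ be the image of $x$ and $x^-$ the image of $y$. Each moves by $O(\Delta^2z_i)=O(1/T)$ in squared Hellinger distance, and its coordinate $i$ moves by $O(\Delta z_i)$.

**Common argument.** In both constructions the instances differ only at pair $i$, and one observation there has KL divergence at most $c\Delta^2$. On $\mathcal K(P^\pm)$, the objective equals a constant plus
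$$\Psi^\pm(x')=-B(x')\pm\gamma\Delta(x_i'-z_i).$$
By telescoping, the same identity holds at $\hat x$ in expectation, up to $O(1/T)$. Let $U^\pm=\max_{\mathcal K(P^\pm)}\Psi^\pm$. Evaluating at $x^\pm$ and using (3) and (9),
$$U^\pm\ge8ud-4J-C/T\ge4ud-C/T .$$

If $\mathbb E^-\hat x_i>z_i$, then $\mathbb E^-\Psi^-(\hat x)\le0$. So $R^-\ge4ud-C/T$ and we are done. Otherwise the chain rule gives $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le cTz_i\Delta^2=c$. By the Bretagnolle–Huber inequality,
$$\mathbb P^+(\hat x_i\le z_i)+\mathbb P^-(\hat x_i>z_i)\ge\tfrac12e^{-c}.\tag{10}$$

Redirect the last observed transition to the initial state. Then $\hat x$ is stationary for the resulting empirical kernel $Q$. On $\mathcal E$, we have $\sum_j\hat x_jd(Q_j,P_j^\pm)^2\lesssim1/T$. Lemma 5.3 gives $x^\circ\in\mathcal K(P^\pm)$ such that $\delta=d(\hat x,x^\circ)$ satisfies $\delta^2\lesssim T^{-\kappa}$. On the respective event in (10),
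$$\Psi^\pm(x^\circ)\le\Delta(2\sqrt{z_i}\,\delta+\delta^2)\lesssim T^{-\kappa}.$$
Let $G^\pm$ be the functions of Lemma 5.1 for the two instances. On these events, (3) gives
$$2G^\pm(\hat x)\ge G^\pm(x^\circ)-CT^{-\kappa}=U^\pm-\Psi^\pm(x^\circ)-CT^{-\kappa}\ge4ud-CT^{-\kappa}.$$
Elsewhere $G^\pm\ge0$. Since $\mathcal E$ fails with probability at most $2/T^2$, inequality (10) and Lemma 5.1 give $R^++R^-\ge cud-CT^{-\kappa}$. ∎

### E.2 Part (c)

In this part, constants may depend on $f$. Let $x^\lambda=\lambda\mathbf 1_{(1,1)}+(1-\lambda)\mathbf 1_{(2,1)}$ and $\varphi(\lambda)=f(x^\lambda)$. Subtract from $\varphi$ its chord and $a\lambda(1-\lambda)$. For small $a>0$, the result has a positive maximum at some $\lambda_0\in(0,1)$. Hence, for a slope $q$ with $|q|\le2L$,
$$\varphi(\lambda)\le\varphi(\lambda_0)+q(\lambda-\lambda_0)-a(\lambda-\lambda_0)^2\qquad(0\le\lambda\le1).$$

Let $p=T^{-1/3}$ and define the instance as follows.

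- Pair $(1,1)$ has reward $-q/2$. It moves to state 2 with probability $p(1-\lambda_0)$ and otherwise stays.
- Pair $(2,1)$ has reward $q/2$. It moves to state 1 with probability $p\lambda_0$ and otherwise stays.
- Every other pair has reward $-4L$ and jumps to a uniform state.

The diameter is at most $S$, and $x^{\lambda_0}\in\mathcal K(P)$. Write $\hat x=(1-o)x^\lambda+ox'$, where $x'$ is supported on the other pairs. Passing from $x^\lambda$ to $\hat x$ gains at most $2Lo$ in utility and loses at least $3Lo$ in reward. Thus
$$V-\Phi(\hat x)\ge a(\lambda-\lambda_0)^2+Lo.\tag{11}$$

Let $Z$ be the sum of the conditionally centered increments of $\mathbf 1\{s_t=1\}$, taken over the steps that use one of the two special pairs. The conditional means of these increments sum to $pT(1-o)(\lambda_0-\lambda)$. The increments over all steps telescope, so
$$|Z|\le1+oT+pT|\lambda-\lambda_0|.\tag{12}$$

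By (11), we may assume that $\mathbb Eo\le1/2$. The martingale increments are bounded by one. On the special steps their conditional variances lie between $cp$ and $p$. So $\mathbb EZ^2\ge cpT$, and expanding fourth powers gives $\mathbb EZ^4=O((pT)^2)$. By the Paley–Zygmund inequality, $|Z|\ge cT^{1/3}$ with probability at least $c$.

On this event and for large $T$, (12) forces $o\ge cT^{-2/3}$ or $|\lambda-\lambda_0|\ge cT^{-1/3}$. The right side of (11) is then at least $cT^{-2/3}$, and it is always nonnegative. ∎

## F Entries of Table 1

Let $P^{\mathrm u}$ be the kernel with uniform rows. It has $T_M=D=S$.

**Few averages.** The polytope $\mathcal K(P^{\mathrm u})$ has dimension $S(A-1)$. If $f$ depends on fewer linear forms than this, it is constant on a chord through the center. The center has all coordinates equal to $1/(SA)$, so the endpoints of this chord satisfy $1\lesssim d$. The state entropy is constant on the whole polytope. In both cases $\Omega(u)\asymp u$.

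**Powers.** For a scalar function $\varphi$, the Jensen gap on $[a,b]$ is
$$\tfrac12\int_a^b\min\{t-a,b-t\}\,(-\varphi''(t))\,dt .$$
Suppose that $-\varphi''$ is proportional to $t^{p-2}$, with $p\ge1$. The gap is then $(\sqrt b-\sqrt a)^2b^{p-1}$, up to constants depending on $p$. The upper bound uses $(t-a)/t\le(b-a)/b$, and the lower bound uses the right half of the interval.

For $f=-\sum_ix_i^p$ with $p>1$, this gives $d^{2p}\lesssim J\lesssim d^2$, with factors depending on $p$. So Assumption 3.2 holds and $\Omega(u)\lesssim u^{2p/(2p-1)}$.

Conversely, take two measures in $\mathcal K(P^{\mathrm u})$ that differ only in giving masses $(v^2,0)$ and $(0,v^2)$ to actions 2 and 3 of one state. They have $d=\sqrt2v$ and $J\le v^{2p}$. The choice $v=u^{1/(2p-1)}$ matches the upper bound for small $u$. A negative squared distance has the same $J$ as the case $p=2$.

**Entropy.** Apply the case $p=1$ to the coordinates $x_i+1/T$ and $y_i+1/T$. This gives
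$$c\,(d^2/2-SA/T)\le J\le c'd^2$$
for absolute constants $c,c'$. Together with Lemma 5.2, it shows that $\Omega(T^{-1/2})\asymp1/T$. In Appendix E.2 one can take $\lambda_0=1/2$, $q=0$ and $a=1/2$ for every $T$. So the constant $c_f$ does not depend on the regularization.

Theorem 5.7 now gives every entry. ∎
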